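\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Local Linear Convergence of\\ Block Coordinate Descent for Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barmherzig and Sun showed that block coordinate descent, applied to the expected biconvex objective of Gaussian phase retrieval, converges linearly from a neighborhood of the signal. Their proof combines joint strong convexity, a descent estimate, and a long calculation that keeps the iterates in the neighborhood. We replace all three by one identity, obtained by expanding a square, and an elementary eigenvalue bound. These show that every block update contracts the distance to the signal. The theorem follows on the same neighborhood, with a faster rate and a weaker condition on the penalty parameter.
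\end{abstract}

\section{Introduction}

In real Gaussian phase retrieval, a signal $x\in\R^n$ is to be determined, up to sign, from the magnitudes $y_i=|a_i^Tx|$, $i=1,\dots,m$, where the $a_i$ are independent standard Gaussian vectors. A common approach is to compute a rough estimate by a spectral method and refine it by minimizing a quartic least-squares loss~\cite{CLS}. One can also split the unknown into two copies and penalize their difference, which makes the loss quadratic in each copy. Cai, Liu and Wang~\cite{CLW} proved that alternating gradient descent on the split loss converges to a critical point. Barmherzig and Sun~\cite{BS}, motivated by the alternating direction method of multipliers (ADMM), studied exact block coordinate descent (BCD). Their main result~\cite[Theorem~4.5]{BS} is that BCD on the expected loss converges locally at an explicit linear rate.

The proof in~\cite{BS}, which is the only one we know of, adapts a descent argument of Beck and Tetruashvili~\cite{BT}. It needs a lower bound on the joint Hessian, a block Lipschitz bound, and a no-escape lemma. The last is the longest step: it diagonalizes the update and then studies the monotonicity of a rational function of three variables.

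In this note, we track the distance to the signal instead of the objective value. Once a block update is seen to shrink this distance, the rate and the no-escape property follow together. This strategy is familiar from the analyses of alternating minimization by Jain, Netrapalli and Sanghavi~\cite{JNS,NJS}. Our contraction factor is a coupling constant divided by a curvature constant, as in the analysis of the population EM algorithm by Balakrishnan, Wainwright and Yu~\cite[Theorem~1]{BWY}. What we add is a way of writing the present objective from which both constants, and also the growth of the objective near the signal, can be read off. The only outside fact we use is the formula for Gaussian fourth moments.

\section{The biconvex objective and the BCD algorithm}

Fix $x\in\R^n\setminus\{0\}$ and a penalty parameter $\rho>0$, and let $a\sim\mathcal N(0,I)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The expected objective is
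\begin{equation}\label{eq:g}
g(z,w)\doteq\frac12\,\E\Big[\big((a^Tz)(a^Tw)-(a^Tx)^2\big)^2\Big]+\frac\rho2\|z-w\|^2 .
\end{equation}
It is nonnegative, symmetric in $z$ and $w$, and zero at $(x,x)$. The moment formula $\E[a_{i}a_{j}a_{k}a_{l}]=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$ for the coordinates of $a$ gives, for $p,q\in\R^n$,
\begin{equation}\label{eq:H}
H(p,q)\doteq\E\big[(a^Tp)(a^Tq)\,aa^T\big]=(p^Tq)I+pq^T+qp^T .
\end{equation}
In particular, $g$ is exactly the polynomial analyzed in~\cite[Eq.~(4.2)]{BS}:
\[
g(z,w)=\tfrac32\|x\|^4+(w^Tz)^2+\tfrac12\|z\|^2\|w\|^2-2(x^Tz)(x^Tw)-\|x\|^2w^Tz+\tfrac\rho2\|z-w\|^2 .
\]
Read literally, the preceding line~\cite[Eq.~(4.1)]{BS} has $\frac14$ instead of $\frac12$ in front of the expectation in~\eqref{eq:g}. We call that variant $\tilde g$, and our theorem covers it too.

The BCD iteration is
\begin{equation}\label{eq:bcd}
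z^{(k+1)}=\argmin_z g(z,w^{(k)}),\qquad w^{(k+1)}=\argmin_w g(z^{(k+1)},w).
\end{equation}
As in~\cite{BS}, it is started in
\[
N_x\doteq\big\{(z,w):\ \|z-x\|\le\tfrac18\|x\|,\ \ \|w-x\|\le\tfrac18\|x\|\big\}.
\]

\section{A reduction to three matrices}

In terms of the errors $u=z-x$ and $v=w-x$, the residual in~\eqref{eq:g} splits as
\begin{equation}\label{eq:split}
(a^Tz)(a^Tw)-(a^Tx)^2=(a^Tw)(a^Tu)+(a^Tx)(a^Tv).
\end{equation}
Squaring this gives the identity on which the argument rests.

\begin{lemma}\label{lem:identity}
For all $z,w\in\R^n$,
\begin{equation}\label{eq:identity}
2g(z,w)=u^TAu-2u^TBv+v^TCv,
\end{equation}
where
\[
A\doteq\rho I+H(w,w),\qquad B\doteq\rho I-H(x,w),\qquad C\doteq\rho I+H(x,x).
\]
\end{lemma}

The identity is exact, and none of the symmetric matrices $A,B,C$ depends on $z$. So the error after a $z$-update is simply $A^{-1}Bv$.

\section{Linear convergence}

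The next lemma says that, near the signal, $A$ and $C$ dominate $B$. The short proofs of both lemmas are in the appendix. Set
\[
\alpha\doteq\rho+\tfrac34\|x\|^2,\qquad \beta\doteq\rho-\tfrac58\|x\|^2 .
\]

\begin{lemma}\label{lem:bounds}
If $\rho\ge2\|x\|^2$ and $\|w-x\|\le\frac18\|x\|$, then $A\succeq\alpha I$, $C\succeq\alpha I$ and $\|B\|\le\beta$.
\end{lemma}

This is all that the main theorem requires.

\begin{theorem}\label{thm:main}
Let $\rho\ge2\|x\|^2$ and $(z^{(0)},w^{(0)})\in N_x$. Then the iterates~\eqref{eq:bcd} are uniquely defined and remain in $N_x$. For every $k\ge0$, the distance $d_k\doteq\|(z^{(k)},w^{(k)})-(x,x)\|$ satisfies
\begin{equation}\label{eq:new}
d_k\le\left(1-\frac{11\|x\|^2}{6\|x\|^2+8\rho}\right)^{k}\sqrt{\frac{3}{\|x\|^2}\,g(z^{(0)},w^{(0)})}\,.
\end{equation}
Consequently,
\begin{equation}\label{eq:old}
d_k\le\left(1-\frac{\|x\|^2}{12\|x\|^2+3\rho}\right)^{k/2}\sqrt{\frac{6}{\|x\|^2}\big[g(z^{(0)},w^{(0)})-g(x,x)\big]}\,.
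\end{equation}
Inequality~\eqref{eq:old} also holds when $\tilde g$ replaces $g$ in both the iteration and the bound.
\end{theorem}

Theorem~4.5 of~\cite{BS} is inequality~\eqref{eq:old} under the stronger assumption $\rho\ge\frac{27}{8}\|x\|^2$.\footnote{The statement in~\cite{BS} has $6/\|x\|$ under the root. This is a misprint, since the proof there arrives at $2/\sigma$ with $\sigma=\|x\|^2/3$. For $\|x\|\ge1$, the printed form follows from~\eqref{eq:old}. It cannot hold for all $x$: scaling $(x,z^{(0)},w^{(0)})$ by $t$ and $\rho$ by $t^2$ multiplies its left side by $t$ and its right side by $t^{3/2}$, so it fails as $t\to0$.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa\doteq\beta/\alpha=1-11\|x\|^2/(6\|x\|^2+8\rho)\in(0,1)$, and suppose $\|w-x\|\le\frac18\|x\|$. By the two lemmas, $g(\cdot,w)$ has the unique minimizer $z^+=x+A^{-1}Bv$, and
\[
\|z^+-x\|\le\kappa\|w-x\| .
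\]
Since $g$ is symmetric, the same holds for the $w$-update. By induction, the iterates remain in $N_x$, and $\|z^{(k)}-x\|$ and $\|w^{(k)}-x\|$ are both at most $\kappa^kd_0$. Hence $d_k^2\le2\kappa^{2k}d_0^2$.

At the initial point, the same two lemmas give
\[
2g(z^{(0)},w^{(0)})\ \ge\ \alpha\big(\|u\|^2+\|v\|^2\big)-2\beta\|u\|\|v\|\ \ge\ (\alpha-\beta)\,d_0^2\ =\ \tfrac{11}{8}\|x\|^2d_0^2 .
\]
Thus $d_k^2\le\frac{32}{11}\kappa^{2k}g(z^{(0)},w^{(0)})/\|x\|^2$, which proves~\eqref{eq:new}.

It remains to compare constants. We have
\[
\kappa\ \le\ \tilde\kappa\doteq1-\frac{11\|x\|^2}{6\|x\|^2+16\rho}\ \le\ \theta\doteq1-\frac{\|x\|^2}{12\|x\|^2+3\rho}\ \le\ \theta^{1/2}
\]
and $g(x,x)=0$, so~\eqref{eq:old} follows. Finally, $2\tilde g$ is the function~\eqref{eq:g} with penalty $2\rho$. For BCD on $\tilde g$, inequality~\eqref{eq:new} therefore reads $d_k\le\tilde\kappa^k\sqrt{6\tilde g(z^{(0)},w^{(0)})/\|x\|^2}$, and~\eqref{eq:old} follows again.
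\end{proof}

\section{Conclusion and future work}

Local linear convergence of BCD on the expected objective comes down to the identity~\eqref{eq:identity} and the fact that its diagonal blocks dominate its off-diagonal block. The same comparison keeps the iterates near the signal, gives the rate, and bounds the initial distance by the initial objective value.

Lemma~\ref{lem:identity} does not use the distribution of $a$. It remains true for a finite sample if the expectations defining $g$ and $H$ are replaced by sample averages. A finite-sample theorem would thus follow from an empirical version of Lemma~\ref{lem:bounds} that is uniform in $w$. We do not address here how many measurements this takes, or whether the argument extends to ADMM with a nonzero dual variable.

\section{Appendix: Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
By the definition of $H$, the expected square of~\eqref{eq:split} is
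\[
u^TH(w,w)u+2u^TH(x,w)v+v^TH(x,x)v .
\]
Adding $\rho\|z-w\|^2=\rho\|u\|^2-2\rho\,u^Tv+\rho\|v\|^2$ gives~\eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Formula~\eqref{eq:H} shows that $H(p,p)\succeq\|p\|^2I$ and $\|H(p,q)\|\le3\|p\|\|q\|$. Since $\|w\|^2\ge\frac{49}{64}\|x\|^2\ge\frac34\|x\|^2$, we get $A,C\succeq\alpha I$.

Next, $H(x,w)=H(x,x)+H(x,v)$. The first term has its eigenvalues in $[\|x\|^2,3\|x\|^2]$, and the second has norm at most $\frac38\|x\|^2$. Therefore
\[
\big(\rho-\tfrac{27}{8}\|x\|^2\big)I\ \preceq\ B\ \preceq\ \big(\rho-\tfrac58\|x\|^2\big)I=\beta I .
\]
The assumption $\rho\ge2\|x\|^2$ says exactly that $\rho-\frac{27}{8}\|x\|^2\ge-\beta$, so $\|B\|\le\beta$.
\end{proof}

\end{document}
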